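# Exact pointwise rates for density estimation from negatively associated data with tail monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $p$th-power risk at an interior point for a density observed through a known nonincreasing bias that is bounded above and below. The density lies in a sufficiently large ball of $B^s_{r,q}$, with $\sigma=s-1/r>0$. The sample is negatively associated, and also negatively tail dependent with respect to each single observation. When both tails are constrained, the minimax risk has order $n^{-\sigma p/(2\sigma+1)}$, $n^{-1}\ln n$ or $n^{-(\sigma p+1)/(2\sigma+2)}$, according as $p$ is below, at or above $2+1/\sigma$. Below this value, adaptation to $s$ costs a power of $n$. When only the left tail is constrained, the same upper bounds hold for the integrated risk, but the pointwise minimax risk has order $n^{-\sigma p/(2\sigma+2)}$. In particular, the bounds stated by Guo and Kou cannot hold uniformly over negatively associated samples.

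**Keywords:** Pointwise risk; Minimax lower bound; Negative association; Tail dependence; Biased data; Wavelets

## 1 Introduction

Suppose that $Y_1,\dots,Y_n$ have the common density
$$g(x)=\omega(x)f(x)/\mu,\qquad x\in[0,1],\tag{1}$$
where $f$ is an unknown density and $\mu=\int\omega f$. Throughout, the biasing function $\omega$ is known, nonincreasing, and bounded away from $0$ and $\infty$. We wish to recover $f$ at a fixed point $y\in(0,1)$.

Efromovich [4] and Chesneau [3] treated this model for independent data. Liu and Xu [11] considered the global risk for negatively associated (NA) data, and Guo and Kou [7] turned to the pointwise risk. For $f$ in a ball of $B^s_{r,q}$, $\sigma=s-1/r>0$ and every $1\le p<\infty$, they state that a linear estimator and an adaptive thresholding estimator satisfy
$$\mathbb E|\hat f^{\rm lin}_n(y)-f(y)|^p\lesssim n^{-\frac{\sigma p}{2\sigma+1}},\tag{2}$$
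$$\mathbb E|\hat f^{\rm non}_n(y)-f(y)|^p\lesssim(\ln n)^{\frac{3p}2}n^{-\frac{\sigma p}{2\sigma+1}}.\tag{3}$$
The rate in (2) is the classical one for independent data; compare [2]. Their proof writes the wavelet as a difference of monotone functions. These functions are not compactly supported, so the second moment in inequality (12) of [7] can have order $2^j$ instead of order $1$.

We ask how much of (2) and (3) holds when the negative dependence also survives truncation of an observation. This property is called tail monotonicity. It goes back to Esary and Proschan [6] for pairs and to Dubhashi and Ranjan [5] for vectors. Its relations with other notions of negative dependence are studied in [14, 15]. To our knowledge, no minimax rates are known under it.

We find the exact rates when tail monotonicity is required for one conditioning coordinate at a time. With both tails constrained, the rate in (2) is attainable precisely for $p<2+1/\sigma$, and no estimator satisfies (3) for two values of $s$. With only the left tail constrained, neither bound is attainable for any $p$.

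### 1.1 Tail monotonicity and wavelets

Monotonicity of multivariate functions is meant coordinatewise. A vector $Y$ is NA if $\operatorname{Cov}(\Phi,\Psi)\le0$ for all bounded nondecreasing functions $\Phi,\Psi$ of disjoint sets of its coordinates. We write $Y_{-i}=(Y_k)_{k\ne i}$.

**Definition 1.1** The vector $Y$ satisfies (L), respectively (R), if for every $i$ and every bounded nondecreasing $\Phi$ the function
$$x\mapsto\mathbb E[\Phi(Y_{-i})\mid Y_i\le x],\qquad\text{respectively}\qquad x\mapsto\mathbb E[\Phi(Y_{-i})\mid Y_i>x],$$
is nonincreasing where it is defined.

These are negative left-tail and right-tail dependence [5] with a single conditioning coordinate. Both follow from negative regression dependence [14, Proposition 3.1]. Condition (L) says that $Y_i$ remains negatively associated with the rest of the sample after $Y_i$ is subjected to any of the nonincreasing biases $\mathbf 1_{[0,x]}$.

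We use the following known facts.

**Lemma 1.1** ([8, 13]) *Nondecreasing functions of disjoint sets of NA variables are NA. A Gaussian vector with nonpositive correlations is NA. If $\xi_1,\dots,\xi_n$ are centered and NA, and $\ell\ge2$, then*
$$\mathbb E\Big|\sum\xi_i\Big|^\ell\le C_\ell\Big\{\sum\mathbb E|\xi_i|^\ell+\Big(\sum\mathbb E\xi_i^2\Big)^{\ell/2}\Big\}.$$

Let $\varphi,\psi$ be a Daubechies scaling function and wavelet of class $C^m$, where $m>s$ is an integer. Put $\alpha_{j,k}=\langle f,\varphi_{j,k}\rangle$ and $\beta_{j,k}=\langle f,\psi_{j,k}\rangle$. For $1\le r,q\le\infty$ we use the Besov norm
$$\|f\|_{B^s_{r,q}}=\|\alpha_{0,\cdot}\|_r+\big\|\big(2^{j(s-1/r+1/2)}\|\beta_{j,\cdot}\|_r\big)_{j\ge0}\big\|_q .$$
Let $\mathcal F$ be the set of densities supported in $[0,1]$ with norm at most $H$. We always assume $\sigma=s-1/r>0$. Each $f\in\mathcal F$ is then continuous, and
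$$|\beta_{j,k}|\le H2^{-j(\sigma+1/2)},\qquad\|f\|_\infty\lesssim1.\tag{4}$$

The lower bounds need the following condition, which holds for all large $H$.

**Condition F** There is a density $f_0\in C^\infty(\mathbb R)$, supported in $[0,1]$, with $f_0(y)>0$ and $\|f_0\|_{B^s_{r,q}}<H$.

Constants in $\lesssim$, $\gtrsim$ and $\sim$ never depend on $n$, on $f\in\mathcal F$, or on the joint law of the sample.

### 1.2 Wavelet estimators and theorems

Let $\mathcal D_1(f)$ be the set of NA laws of $(Y_1,\dots,Y_n)$ that have marginals (1) and satisfy (L). Let $\mathcal D_2(f)$ consist of those that also satisfy (R). Both sets contain the independent law. For an estimator $T$, define
$$\mathcal R_\nu(T)=\sup_{f\in\mathcal F}\ \sup_{P\in\mathcal D_\nu(f)}\mathbb E_P|T-f(y)|^p,\qquad\nu=1,2.$$

Write $\mathbb P_n\zeta=n^{-1}\sum_i\zeta(Y_i)$. The empirical coefficients of [7] are
$$\hat\alpha_{j,k}=\hat\mu_n\mathbb P_n(\varphi_{j,k}/\omega),\qquad\hat\beta_{j,k}=\hat\mu_n\mathbb P_n(\psi_{j,k}/\omega),\qquad\hat\mu_n=1/\mathbb P_n(1/\omega).$$
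With $2^{j_1}\sim n^{1/(2\sigma+1)}$, the estimator in (2) is $\hat f_n^{\rm lin}=\sum_k\hat\alpha_{j_1,k}\varphi_{j_1,k}$. We also use
$$\hat f_n=\sum_k\hat\alpha_{0,k}\varphi_{0,k}+\sum_{j=0}^{j_1}\sum_k[\hat\beta_{j,k}]_j\,\psi_{j,k},\tag{5}$$
where $[\cdot]_j$ is the projection onto $[-H2^{-j(\sigma+1/2)},H2^{-j(\sigma+1/2)}]$. Finally, set
$$p_*=2+\frac1\sigma,\qquad\rho_n=\begin{cases}n^{-\sigma p/(2\sigma+1)},&1\le p<p_*,\\ n^{-1}\ln n,&p=p_*,\\ n^{-(\sigma p+1)/(2\sigma+2)},&p_*<p<\infty.\end{cases}$$

**Theorem 1** *Let $\sigma>0$ and $1\le p<\infty$, and assume Condition F. Then*
$$\inf_T\mathcal R_2(T)\sim\mathcal R_2(\hat f_n(y))\sim\rho_n .$$

**Theorem 2** *Under the assumptions of Theorem 1,*
$$\inf_T\mathcal R_1(T)\sim\mathcal R_1(\hat f_n(y))\sim n^{-\frac{\sigma p}{2\sigma+2}},$$
*whereas*
$$\sup_{f\in\mathcal F}\ \sup_{P\in\mathcal D_1(f)}\mathbb E_P\int_0^1|\hat f_n-f|^p\lesssim\rho_n .$$

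**Theorem 3** *Make the assumptions of Theorem 1.*

(i) *The bound $\mathcal R_2(\hat f_n^{\rm lin}(y))\lesssim n^{-\sigma p/(2\sigma+1)}$ holds if and only if $p\le2$.*

(ii) *Let $s<\tilde s<m$. Define $\tilde{\mathcal F},\tilde{\mathcal R}_2,\tilde\rho_n$ by replacing $s$ with $\tilde s$, and assume Condition F for $\tilde s$. Let $p<p_*$ and $n^{-\sigma/(2\sigma+1)}\le\lambda_n=o(n^{-\sigma/(2\sigma+2)})$. Then every sequence of estimators with $\mathcal R_2(T_n)\lesssim\lambda_n^p$ satisfies*
$$\tilde{\mathcal R}_2(T_n)\gtrsim\tilde\rho_n+n^{-1}\lambda_n^{p-p_*},$$
*and some such sequence attains this order.*

**Remark 1** Every law in $\mathcal D_1(f)$ is NA. By Theorem 2, no estimator satisfies (2) or (3) with a constant independent of the joint NA law.

**Remark 2** Even over $\mathcal D_2$, no estimator satisfies (3) for both $s$ and $\tilde s$. If $p\ge p_*$, this follows from Theorem 1 applied to $\tilde s$. If $p<p_*$, take $\lambda_n=(\ln n)^{3/2}n^{-\sigma/(2\sigma+1)}$ in Theorem 3(ii). The risk on the smoother ball is then at least of order $n^{-\sigma p/(2\sigma+1)}$, up to a power of $\ln n$.

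**Remark 3** Our examples are exchangeable vectors whose law depends on $n$. We do not claim that they come from one stationary sequence, or that they are tail monotone under conditioning on several coordinates. The integrated bound in Theorem 2 is asserted only as an upper bound.

## 2 Auxiliary lemmas

Let $G$ be the distribution function of $g$. The variables $U_i=G(Y_i)$ are uniform, and they inherit NA, (L) and (R) from $Y$. Put $S_t=\sum_i(\mathbf 1\{U_i\le t\}-t)$. For NA samples we have, using Lemma 1.1,
$$\mathbb E|S_t|\le2nt,\qquad\mathbb E|S_t|^\ell\lesssim n^{\ell/2}t\quad(\ell\ge2).\tag{6}$$
Tail monotonicity allows us to localize this bound.

**Lemma 2.1** *Let $\ell\ge2$.*

(i) *Under a law in $\mathcal D_1(f)$, any $N$ disjoint intervals $(u_k,t_k]\subset[0,1]$ satisfy*
$$\sum_k\mathbb E|S_{t_k}-S_{u_k}|^\ell\lesssim n^{\ell/2}(1+N/n).$$

(ii) *Under a law in $\mathcal D_2(f)$, for $0\le u<t\le1$,*
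$$\mathbb E|S_t-S_u|^\ell\lesssim n^{\ell/2}(t-u+1/n).$$

*Proof* We may assume that $\ell$ is even, by applying $|x|^\ell\le x^2+x^{\ell'}$, with $\ell'\ge\ell$ even, to the increments divided by $\sqrt n$. Put $h=t-u$ and $\Delta=S_t-S_u$. We first show that NA and (L) imply
$$c\,\mathbb E\Delta^\ell\le\mathbb ES_t^\ell-\mathbb ES_u^\ell+Cn^{\ell/2}(h+1/n)+C\mathbf 1_{\{\ell>2\}}n^{\ell/2-1}\mathbb E\Delta^2.\tag{7}$$

Consider the polynomial
$$Q(x,z)=\ell\int_0^1((1-\theta)x+\theta z)^{\ell-1}d\theta-c(z-x)^{\ell-1}.$$
Both partial derivatives of the integral term are homogeneous of degree $\ell-2$ and strictly positive on the unit circle. Hence $Q$ is nondecreasing for a small $c>0$. Writing $Q=Q(S_u,S_t)$, we have
$$Q\Delta=S_t^\ell-S_u^\ell-c\Delta^\ell .$$

Let $Q_i$ be obtained from $Q$ by deleting the $i$th summand from $S_u$ and $S_t$. It is a nonincreasing function of $U_{-i}$. Moreover, $|Q-Q_i|\lesssim\Theta^{\ell-2}$, where $\Theta=1+|S_u|+|S_t|$.

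Let $\eta_i=\frac ut\mathbf 1\{U_i\le t\}-\mathbf 1\{U_i\le u\}$. This vanishes almost surely if $u=0$. Otherwise (L) gives
$$\mathbb E[Q_i\eta_i]=u\big(\mathbb E[Q_i\mid U_i\le t]-\mathbb E[Q_i\mid U_i\le u]\big)\ge0.$$
Also $\sum\eta_i=\Delta-\frac htS_t$ and $\sum|\eta_i|\le2nh+|\Delta|+\frac ht|S_t|$. Summing over $i$, we obtain
$$\mathbb E[Q\Delta]\ge-\frac ht\mathbb E|QS_t|-C\,\mathbb E\Big[\Theta^{\ell-2}\Big(2nh+|\Delta|+\frac ht|S_t|\Big)\Big].$$

By (6), $\mathbb E\Theta^{\ell-2}\lesssim n^{\ell/2-1}$ and
$$\mathbb E|QS_t|+\mathbb E[\Theta^{\ell-2}|S_t|]\lesssim\mathbb E[(\Theta-1)+(\Theta-1)^\ell]\lesssim n^{\ell/2}t.$$
It remains to bound $\mathbb E[\Theta^{\ell-2}|\Delta|]$. For $\ell=2$ it is at most $2nh$. For $\ell>2$, use
$$\Theta^{\ell-2}|\Delta|\le n^{\ell/2-1}\Delta^2+n^{1-\ell/2}\Theta^{2\ell-4}.$$
The last term has mean $O(n^{\ell/2-1})$. This proves (7).

For (i), complete the intervals to a partition of $(0,1]$ with at most $2N+1$ members. Sum (7) over the partition, first for $\ell=2$ and then for general $\ell$. The differences $\mathbb ES_t^\ell-\mathbb ES_u^\ell$ telescope to zero.

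For (ii), condition (R) means that $(1-U_i)_i$ satisfies (L). The centered counting process of this vector at $1-t$ equals $-S_t$ almost surely. Thus (7) also holds with $\mathbb ES_t^\ell$ and $\mathbb ES_u^\ell$ interchanged. Add the two inequalities, again treating $\ell=2$ first. $\square$

**Lemma 2.2** *Let $f\in\mathcal F$, $\ell\ge2$ and $1\le2^j\lesssim n$. Then*
$$\sum_k\mathbb E|\hat\beta_{j,k}-\beta_{j,k}|^\ell\lesssim(2^j/n)^{\ell/2}\quad\text{on }\mathcal D_1(f),$$
$$\sup_k\mathbb E|\hat\beta_{j,k}-\beta_{j,k}|^\ell\lesssim2^{-j}(2^j/n)^{\ell/2}\quad\text{on }\mathcal D_2(f).$$
*The same bounds hold for $\hat\alpha_{j,k}-\alpha_{j,k}$.*

*Proof* Put $\mathbb G_n\zeta=\mathbb P_n\zeta-\int\zeta g$. From (1),
$$\hat\beta_{j,k}-\beta_{j,k}=\hat\mu_n\big\{\mathbb G_n(\psi_{j,k}/\omega)-\beta_{j,k}\mathbb G_n(1/\omega)\big\}.$$
Here $\hat\mu_n\sim1$, and $|\beta_{j,k}|\lesssim2^{-j/2}$ because $f$ is bounded.

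If $\zeta$ has bounded variation and is extended by zero outside $[0,1]$, then
$$\mathbb G_n\zeta=-\frac1n\int S_{G(x)}\,d\zeta(x),\qquad\int d\zeta=0.$$
The variation of $1/\omega$ is $O(1)$. The function $\psi_{j,k}/\omega$ has variation $O(2^{j/2})$ and is supported in an interval $[x_k,x_k']$ of length $O(2^{-j})$. Minkowski's inequality and (6) give
$$\|\hat\beta_{j,k}-\beta_{j,k}\|_{L^\ell}\lesssim\frac{2^{j/2}}n\sup_{x\in[x_k,x_k']}\|S_{G(x)}-S_{G(x_k)}\|_{L^\ell}+\frac{2^{-j/2}}{\sqrt n}.$$

Since $G$ is Lipschitz, Lemma 2.1(ii) yields the second bound. Only $O(2^j)$ indices $k$ contribute, and their intervals split into boundedly many disjoint families. So Lemma 2.1(i) yields the first bound. The argument for $\varphi$ is identical. $\square$

We now construct the laws used in the lower bounds. Mixtures of NA laws need not be NA; see Root and Kon [12], who also study perturbations of strictly NA laws. We therefore need a quantitative margin of negative association, uniform in $n$.

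Fix $\delta\in(0,1/2)$ and $n\ge2$. In the rest of this section, constants depend only on $\delta$. Let
$$V\sim N(0,I_n-\mathbf 1\mathbf 1^\top/n),\qquad Z_0\sim N(0,1/2),\qquad Z_1\sim N(0,1/4)$$
be independent. Put $W^0=V+Z_0\mathbf 1/\sqrt n$ and $W^1=V+Z_1\mathbf 1/\sqrt n$. Both vectors are NA by Lemma 1.1. Define
$$a(w)=\tfrac14\max\{-2,\min\{w,2\}\},\qquad b(w)=\frac{(1-|w|)_+}{\mathbb E(1-|W^1_1|)_+},\qquad B(t)=t(1-t).$$
Since $\operatorname{Var}W_1^1\le1$, the denominator exceeds $1/3$. Hence $0\le b\le3$ and $b$ is $3$-Lipschitz.

Call a Lipschitz function $v$ on $[0,1]$ *admissible* if it vanishes outside $[\delta,1-\delta]$ and
$$\|v'\|_\infty\le c_0,\qquad\|v\|_\infty\le c_0/\sqrt n .$$
Here $c_0\le\delta/96$ is a small constant, fixed in Lemma 2.4. For admissible $v$,
$$F_{w,v}(t)=t-a(w)B(t)+b(w)v(t)$$
is a distribution function on $[0,1]$. It is nonincreasing in $w$, and $\partial_wF_{w,v}\le-B/8$ for almost every $w\in(-2,2)$.

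We define two kinds of laws for $(U_1,\dots,U_n)$.

- Under $P_*$, the $U_i$ are independent given $W^0$, with distribution functions $F_{W^0_i,0}$. The marginals are uniform.
- Under $P_v$, the $U_i$ are independent given $W^1$, with distribution functions $F_{W^1_i,v}$. The marginal distribution function is $t+v(t)$.

For a bounded nondecreasing $\Phi$, put
$$\Phi_v(w)=\int\Phi\prod_idF_{w_i,v},\qquad M_v(z)=\mathbb E\Phi_v(V+z\mathbf 1/\sqrt n).$$
These functions are continuous and nondecreasing, and $\Phi_v$ involves only the coordinates that $\Phi$ does. The margin will be measured by
$$J(\Phi)=\mathbb E|M_0(Z_0)-M_0(0)|=\int\mathbb P(Z_0>|z|)\,dM_0(z).$$

**Lemma 2.3** *Let $\Phi,\Psi$ be bounded nondecreasing functions of disjoint sets of coordinates, and let $v,\tilde v$ be admissible. Then*

(i) $\operatorname{Cov}_{P_*}(\Phi,\Psi)\le-J(\Phi)J(\Psi)$;

(ii) $|\mathbb E_{P_v}\Phi-\mathbb E_{P_*}\Phi|\lesssim J(\Phi)$;

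(iii) $\mathbb E|\Phi_v(W^1)-\Phi_{\tilde v}(W^1)|\lesssim\sqrt n\,\|v-\tilde v\|_\infty J(\Phi)$.

*Proof* Let $A,A'$ be the two coordinate sets, and let $V'$ be an independent copy of $V$. Comparing covariances shows that
$$(W_A^0,W^0_{A'})\overset d=(V_A+Z_0\mathbf 1/\sqrt n,\ V'_{A'}-Z_0\mathbf 1/\sqrt n).$$
With superscripts indicating the test function, it follows that
$$\operatorname{Cov}_{P_*}(\Phi,\Psi)=\iint\operatorname{Cov}(\mathbf 1\{Z_0>z\},\mathbf 1\{-Z_0>z'\})\,dM_0^\Phi(z)\,dM_0^\Psi(z').$$
Put $x=\mathbb P(Z_0>z)$ and $x'=\mathbb P(Z_0>z')$. The integrand equals $-\min\{xx',(1-x)(1-x')\}$, which is at most $-\mathbb P(Z_0>|z|)\mathbb P(Z_0>|z'|)$. This proves (i).

Next, put $d=48\|v-\tilde v\|_\infty/\delta$, so that $d\le1/\sqrt n$. We claim that
$$F_{w+d,\tilde v}(t)\le F_{w,v}(t)\le F_{w-d,\tilde v}(t).$$
If $|w|\le1$ and $t\in[\delta,1-\delta]$, this follows from $dB(t)/8\ge3\|v-\tilde v\|_\infty$. Otherwise $F_{w,v}(t)=F_{w,\tilde v}(t)$, and monotonicity in $w$ suffices. Consequently,
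$$\Phi_{\tilde v}(w-d\mathbf 1)\le\Phi_v(w)\le\Phi_{\tilde v}(w+d\mathbf 1).\tag{8}$$
Taking $\tilde v=0$ gives $M_0(z-1)\le M_v(z)\le M_0(z+1)$.

Let $\gamma_0,\gamma_1$ be the densities of $Z_0,Z_1$, and let $\bar\gamma(z)=\sup_{|x|\le1}(\gamma_1+|\gamma_1'|)(z+x)$. Since $Z_1$ has the smaller variance, $\bar\gamma(z\pm1)\lesssim\gamma_0(z)$. Therefore
$$\int|M_v(z)-M_0(0)|\,\bar\gamma(z)\,dz\lesssim J(\Phi).\tag{9}$$
Together with $|\mathbb E_{P_*}\Phi-M_0(0)|\le J(\Phi)$, this gives (ii).

By (8), the left side of (iii) is at most
$$\int\big(M_{\tilde v}(z)-M_0(0)\big)\big(\gamma_1(z-d\sqrt n)-\gamma_1(z+d\sqrt n)\big)\,dz .$$
This is $O(d\sqrt n\,J(\Phi))$ by (9). $\square$

**Lemma 2.4** *There are $c_0,c_1>0$ with the following properties. Let $v_1,\dots,v_N$ be admissible, let $\varepsilon_k\ge0$ satisfy $\varepsilon=\sum\varepsilon_k\le c_1$, and put*
$$P=(1-\varepsilon)P_*+\sum_k\frac{\varepsilon_k}2(P_{v_k}+P_{-v_k}).\tag{10}$$

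(i) *For every admissible $v$, the law $P_v$ is NA and satisfies (L) and (R).*

(ii) *The law $P$ is NA and has uniform marginals.*

(iii) *Suppose that*
$$n\Big\|\sum_k\varepsilon_k\Gamma(v_k)v_k'\Big\|_\infty\le c_1\tag{11}$$
*for every real functional $\Gamma$ on the admissible functions with $\Gamma(0)=0$ and $|\Gamma(v)-\Gamma(\tilde v)|\le\|v-\tilde v\|_\infty$. Then $P$ satisfies (L) and (R).*

(iv) *If $N=1$, $v_1\ge0$ and $v_1'\ge-1/\sqrt n$, then $P$ satisfies (L).*

*Proof* For a bounded nondecreasing function $\Phi$ of $U_{-i}$, write $C_\Phi(t)=\operatorname{Cov}(\Phi,\mathbf 1\{U_i\le t\})$. Let $F$ be the marginal distribution function. Then (L) says that every $C_\Phi/F$ is nonincreasing, and (R) says that every $C_\Phi/(1-F)$ is nondecreasing.

• *Part (i).* For nondecreasing functions of disjoint sets of coordinates,
$$\operatorname{Cov}_{P_v}(\Phi,\Psi)=\operatorname{Cov}(\Phi_v(W^1),\Psi_v(W^1))\le0 .$$
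Under $P_v$ we have $C_\Phi=\kappa B+\kappa_1v$, where
$$\kappa=-\operatorname{Cov}(\Phi_v(W^1),a(W_i^1)),\qquad\kappa_1=\operatorname{Cov}(\Phi_v(W^1),b(W_i^1)).$$
The functions $12a\pm b$ are nondecreasing, so $|\kappa_1|\le12\kappa$. The functions $v/t$ and $v/(1-t)$ and their derivatives are $O(c_0)$. Since $F=t+v$, almost everywhere
$$(C_\Phi/F)'=\kappa(-1+O(c_0)),\qquad(C_\Phi/(1-F))'=\kappa(1+O(c_0)).$$
We now fix $c_0$ small enough to give (L) and (R).

• *Part (ii).* The marginals are uniform because $v_k$ and $-v_k$ have equal weights. Condition on the component of the mixture. By Lemma 2.3(i) and part (i), the mean conditional covariance is at most $-(1-\varepsilon)J(\Phi)J(\Psi)$. By Lemma 2.3(ii), the conditional mean of $\Phi$ has variance $O(\varepsilon J(\Phi)^2)$, and likewise for $\Psi$. For small $c_1$, the Cauchy–Schwarz inequality gives
$$\operatorname{Cov}_P(\Phi,\Psi)\le-\tfrac12J(\Phi)J(\Psi).\tag{12}$$

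• *Part (iii).* Under $P$, the form of $F_{w,v}$ gives $C_\Phi=\kappa B+D$ for some number $\kappa$, where
$$D=\sum_k\varepsilon_k\Gamma_\Phi(v_k)v_k,\qquad\Gamma_\Phi(v)=\tfrac12\mathbb E\big[(\Phi_v-\Phi_{-v})(W^1)\,b(W_i^1)\big].$$
We have $\Gamma_\Phi(0)=0$. By Lemma 2.3(iii), $\Gamma_\Phi$ has Lipschitz constant $O(\sqrt n\,J(\Phi))$.

To bound $\kappa$ from below, take $t=\delta/2$ and $\Psi=\mathbf 1\{U_i>t\}$. Then
$$M_0^\Psi(z)=1-t+B(t)\,\mathbb Ea(V_i+z/\sqrt n).$$
Its derivative on $[0,1]$ is $\gtrsim n^{-1/2}$, so $J(\Psi)\gtrsim n^{-1/2}$. Since $D(t)=0$, we have $\kappa B(t)=-\operatorname{Cov}_P(\Phi,\Psi)$. Hence (12) gives
$$\kappa\gtrsim J(\Phi)/\sqrt n.\tag{13}$$

Now (11) implies $\|D'\|_\infty\lesssim c_1\kappa$. As $D$ vanishes outside $[\delta,1-\delta]$, it follows that
$$(C_\Phi/t)'=\kappa(-1+O(c_1)),\qquad(C_\Phi/(1-t))'=\kappa(1+O(c_1)).$$
This proves (L) and (R) for small $c_1$.

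• *Part (iv).* Since $v_1\ge0$, we have $\Phi_{v_1}\le\Phi_{-v_1}$. Thus $-CJ(\Phi)\le\Gamma_\Phi(v_1)\le0$. Also $(v_1/t)'\ge-C/\sqrt n$. The proof of (13) did not use (11), so for small $c_1$,
$$(C_\Phi/t)'\le-\kappa+C^2c_1J(\Phi)/\sqrt n\le0.\qquad\square$$

## 3 Proofs of the theorems

*Proof of the upper bounds in Theorems 1 and 2* We treat two cases together. For a law in $\mathcal D_2(f)$, let $\xi=y$. For a law in $\mathcal D_1(f)$, let $\xi$ be uniform on $[0,1]$ and independent of the sample.

Put $e=|\hat f_n(\xi)-f(\xi)|$. Let $e_j$ be the absolute error at $\xi$ of level $j$ in (5), with the scaling terms included in $e_0$. By (4),
$$e\le\sum_{j\le j_1}e_j+C2^{-j_1\sigma}.$$
The projection $[\cdot]_j$ does not increase the error of a coefficient, and the $\hat\alpha_{0,k}$ are bounded. At each level, only boundedly many wavelets are nonzero at a given point. Hence (4) and Lemma 2.2 give, in both cases,
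$$e_j\lesssim2^{-j\sigma},\qquad\mathbb Ee_j^\ell\lesssim2^{j(\ell-1)}n^{-\ell/2}\quad(\ell\ge2).\tag{14}$$

In particular $e\lesssim1$. We claim that
$$\mathbb P(e>\lambda)\lesssim n^{-1}\lambda^{-p_*},\qquad\lambda>0.\tag{15}$$
Only the range $C'2^{-j_1\sigma}\le\lambda\lesssim1$, with $C'$ large, needs proof. Choose $j\le j_1$ with $2^j\lesssim\lambda^{-1/\sigma}$ such that the levels above $j$ and the remainder contribute at most $\lambda/2$. By (14), the sum of the other levels has second moment $O(2^j/n)$. Chebyshev's inequality gives (15).

For $p\le p_*$, integrating (15) over $n^{-1/p_*}\le\lambda\lesssim1$ yields $\mathbb Ee^p\lesssim\rho_n$. For $p>p_*$, (14) with $\ell=p$ and $\ell=2$ gives
$$\mathbb Ee_j^p\lesssim\min\{2^{j(p-1)}n^{-p/2},\ 2^{-j\sigma(p-p_*)}n^{-1}\}.$$
The first term increases geometrically in $j$ and the second decreases geometrically. Both have order $\rho_n$ at $2^j\sim n^{1/(2\sigma+2)}$. Minkowski's inequality again yields $\mathbb Ee^p\lesssim\rho_n$.

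Finally, take $\xi=y$ and a law in $\mathcal D_1(f)$. Then (4) and Lemma 2.2 give $\|e_j\|_{L^p}\lesssim\min\{2^j/\sqrt n,2^{-j\sigma}\}$. Summing over $j$ shows that $\mathcal R_1(\hat f_n(y))\lesssim n^{-\sigma p/(2\sigma+2)}$. $\square$

*Proof of the lower bounds in Theorems 1 and 2* Let $n$ be large. Let $g_0$ and $G_0$ be the biased density and distribution function corresponding to $f_0$. Choose $\tau>0$ such that $f_0>0$ on $[y-\tau,y+\tau]$, and choose $\delta$ so that $G_0$ maps this interval into $[\delta,1-\delta]$.

We transfer the laws of Lemma 2.4 to the sample by the quantile map $Y_i=G_0^{-1}(U_i)$. This preserves NA, (L) and (R). Each mixture (10) then has marginal density $g_0$.

• *A risk inequality.* Let $\chi$ be smooth and supported in $[y-\tau,y+\tau]$, with $\int\chi g_0=0$. Put $v(t)=\int_0^t\chi(G_0^{-1}(u))\,du$. If $v$ is admissible, then $P_v$ has marginal density $g_0(1+\chi)$. By Lemma 2.4(i), $P_v\in\mathcal D_2(f_\chi)$, where
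$$f_\chi=\frac{f_0(1+\chi)}{1+\int\chi f_0}.$$

Suppose that $P\in\mathcal D_\nu(f_0)$ and $P\ge\sum\pi_kP_{v_k}$, where $\pi_k\ge0$ and each $v_k$ comes from some $\chi_k$ with $f_{\chi_k}\in\mathcal F$. For every estimator $T$,
$$\mathbb E_P|T-f_0(y)|^p\ge\sum_k\pi_k\big(2^{1-p}|f_{\chi_k}(y)-f_0(y)|^p-\mathcal R_2(T)\big).\tag{16}$$
This is an elementary form of the constrained risk argument of Lepskii [9] and Brown and Low [1]. Since $\sum\pi_k\le1$ and $\mathcal R_2\le\mathcal R_\nu$, it implies
$$\mathcal R_\nu(T)\ge2^{-p}\sum_k\pi_k|f_{\chi_k}(y)-f_0(y)|^p.\tag{17}$$

• *The perturbations.* Fix a smooth $K$ with $0\le K\le1$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For small $h,\lambda>0$, put
$$\chi(x)=\lambda\Big[K\Big(\frac{x-y}h\Big)-\theta K\Big(\frac{x-y}h-4\Big)\Big],\tag{18}$$
where $\theta\sim1$ is determined by $\int\chi g_0=0$. Let $t_0=G_0(y)$. The corresponding $v$ vanishes for $|t-t_0|>Ch$, and
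$$\|v'\|_\infty\lesssim\lambda,\qquad\|v\|_\infty\lesssim\lambda h,\qquad v'(t)=\lambda\ \text{ for }|t-t_0|\le ch.$$
Moreover, $f_\chi(y)-f_0(y)\sim\lambda$.

Suppose that $v$ is admissible. Since $|\Gamma(v)|\le\|v\|_\infty$ in (11), the mixture (10) with $N=1$ belongs to $\mathcal D_2(f_0)$ for
$$\varepsilon=c_2\min\{1,(n\lambda^2h)^{-1}\},\tag{19}$$
where $c_2$ is a small constant.

Unless stated otherwise, we take
$$\lambda=c_3h^\sigma,\qquad h\le n^{-1/(2\sigma+2)},\tag{20}$$
with $c_3$ small. Then $v$ is admissible. Also $f_0\chi=\lambda K_h((\cdot-y)/h)$, where the functions $K_h$ are supported in $[-2,6]$ and are bounded in $C^m$. The usual dilation bound gives $\|f_0\chi\|_{B^s_{r,q}}\lesssim\lambda h^{1/r-s}=c_3$. Thus $f_\chi\in\mathcal F$ by Condition F.

• *Theorem 1 for $p\ne p_*$.* For $p<p_*$, take $h=n^{-1/(2\sigma+1)}$, so that $\varepsilon\sim1$ in (19). For $p>p_*$, take $h=n^{-1/(2\sigma+2)}$, so that $\varepsilon\sim h$. In both cases (17) gives $\mathcal R_2(T)\gtrsim\varepsilon h^{\sigma p}\sim\rho_n$.

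• *Theorem 1 for $p=p_*$.* Let $h$ range over the powers of $2$ in $[n^{-1/(2\sigma+1)},n^{-1/(2\sigma+2)}]$. Their number has order $\ln n$. Let $v_h$ correspond to (18) and (20), and put
$$\varepsilon_h=\frac{c_4}{nh^{2\sigma+1}}.$$
Then $\sum_h\varepsilon_h\lesssim c_4$ and $\varepsilon_hh^{\sigma p_*}=c_4/n$. By (17), it suffices to find one mixture (10) in $\mathcal D_2(f_0)$ that gives every $v_h$ the weight $\varepsilon_h$.

The contributions of the $v_h$ to (11) accumulate near $t_0$, so we add components that cancel them. These additional components need not come from densities in $\mathcal F$, because they do not change the marginals of (10).

Choose an integer $k_n$ with $2^{k_n}\sim\ln n$. Fix $h$, write $v=v_h$, and put
$$I_k=[t_0-ch4^{-k},\,t_0+ch4^{-k}]\quad(0\le k\le k_n),\qquad I_{k_n+1}=\emptyset.$$
For $1\le k\le k_n$, let $v^{(k)}$ be the Lipschitz function that equals $v$ outside $I_0$ and has derivative
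$$\begin{cases}0&\text{on }I_{k+1},\\ -\lambda2^k\big(1+\sum_{k<l\le k_n}2^{-l}\big)&\text{on }I_k\setminus I_{k+1},\\ \lambda&\text{on }I_1\setminus I_k,\\ \text{a constant}&\text{on }I_0\setminus I_1.\end{cases}$$
The constant is determined by continuity. Since $\int_{I_k}|(v^{(k)}-v)'|\lesssim\lambda h2^{-k}$, it is $O(\lambda)$, and
$$\|v^{(k)}-v\|_\infty\lesssim\lambda h2^{-k},\qquad\|(v^{(k)})'\|_\infty\lesssim\lambda\ln n.$$
Thus all $v^{(k)}$ are admissible for small $c_3$ and large $n$.

Give $v^{(k)}$ the weight $2^{-k}\varepsilon_h$ in (10). The total weight over all scales is still $O(c_4)$. Scale $h$ contributes $\varepsilon_hE_h$ to the sum in (11), where
$$E_h=\Gamma(v)v'+\sum_{l=1}^{k_n}2^{-l}\Gamma(v^{(l)})(v^{(l)})'.$$
Outside $I_1$ we have $|E_h|\lesssim\lambda^2h$, and $E_h(t)=0$ for $|t-t_0|>Ch$.

Now consider $I_k\setminus I_{k+1}$ with $k\ge1$. There the derivatives with $l<k$ vanish, and by construction
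$$v'+\sum_{l\ge k}2^{-l}(v^{(l)})'=0 .$$
On this set, therefore,
$$|E_h|=\Big|\sum_{l\ge k}2^{-l}\big(\Gamma(v^{(l)})-\Gamma(v)\big)(v^{(l)})'\Big|\lesssim\lambda^2h2^{-k}.$$
Combining these bounds, we have for almost every $t$
$$n\varepsilon_h|E_h(t)|\lesssim c_4\Big[\Big(\frac{|t-t_0|}h\Big)^{1/2}\mathbf 1\{|t-t_0|\le Ch\}+2^{-k_n}\Big].$$
When we sum over $h$, the first terms form a bounded geometric series and the second terms total $O(2^{-k_n}\ln n)=O(1)$. So (11) holds for small $c_4$. Hence $\mathcal R_2(T)\gtrsim n^{-1}\ln n$.

• *Theorem 2.* Take $h=n^{-1/(2\sigma+2)}$ and $\lambda=c_3h^\sigma$. Replace (18) by
$$\chi(x)=\lambda K\Big(\frac{x-y}h\Big)-\theta K_0(x),$$
where $K_0\ge0$ is a fixed nonzero smooth function supported in $[y+\tau/2,y+\tau]$. The condition $\int\chi g_0=0$ now gives $0<\theta\lesssim\lambda h=c_3/\sqrt n$.

As before, $v$ is admissible, $f_\chi\in\mathcal F$, and $f_\chi(y)-f_0(y)\sim\lambda$. In addition, $v\ge0$ and $v'\ge-1/\sqrt n$ for small $c_3$. By Lemma 2.4(ii) and (iv), the mixture with $N=1$ and $\varepsilon=c_1$ lies in $\mathcal D_1(f_0)$. Then (17) yields
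$$\mathcal R_1(T)\gtrsim\lambda^p\sim n^{-\sigma p/(2\sigma+2)}.\qquad\square$$

*Proof of Theorem 3(i)* For $p\le2$, the bound follows from Lemma 2.2 with $\ell=2$ and the approximation error $O(2^{-j_1\sigma})$.

Let $p>2$, and put $\Pi(x)=\sum_k\varphi_{j_1,k}(y)\varphi_{j_1,k}(x)$. Choose $h\sim2^{-j_1}$ so that $\Pi$ is supported in $[y-h,y+h]$. Use (18) with $\lambda=h^\sigma n^\eta$, where $\eta>0$ is small enough that $\lambda\to0$ and $\sqrt n\lambda h\to0$. This is possible because $\sqrt n\,h^{\sigma+1}\sim n^{-1/(4\sigma+2)}$. Then $v$ is admissible, and (19) gives a law $P\in\mathcal D_2(f_0)$ with $\varepsilon\sim n^{-2\eta}$.

We have
$$\hat f_n^{\rm lin}(y)-f_0(y)=\hat\mu_n\,\mathbb P_n\big((\Pi-f_0(y))/\omega\big),\qquad\hat\mu_n\sim1.$$
Under $P_v$, the mean of this empirical average is a fixed positive multiple of
$$\int(\Pi-f_0(y))f_0(1+\chi)=\lambda f_0(y)+O(h^\sigma)+O(\lambda h)\sim\lambda.$$
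Since $P\ge\frac\varepsilon2P_v$, Jensen's inequality gives
$$\mathcal R_2(\hat f_n^{\rm lin}(y))\gtrsim\varepsilon\lambda^p\sim n^{\eta(p-2)}n^{-\sigma p/(2\sigma+1)}.\qquad\square$$

*Proof of Theorem 3(ii)* Take $f_0$ from Condition F for $\tilde s$. It also satisfies Condition F for $s$, and $\tilde{\mathcal F}\subset\mathcal F$.

Suppose that $\mathcal R_2(T_n)\le C\lambda_n^p$. In (20), choose $h$ so that $\lambda=C'\lambda_n$. This is allowed for large $n$ because $\lambda_n=o(n^{-\sigma/(2\sigma+2)})$. Take $C'$ so large that the bracket in (16) is at least $\lambda_n^p$. By (19), $\varepsilon\sim n^{-1}\lambda_n^{-p_*}$. Since $f_0\in\tilde{\mathcal F}$, inequality (16) gives
$$\tilde{\mathcal R}_2(T_n)\gtrsim n^{-1}\lambda_n^{p-p_*}.$$
Theorem 1 gives $\tilde{\mathcal R}_2(T_n)\gtrsim\tilde\rho_n$.

For attainment we use a two-estimator version of Lepskii's rule [9, 10]. Let $T$ and $\tilde T$ be the values at $y$ of (5) for $s$ and $\tilde s$. Put $T_n=\tilde T$ if $|T-\tilde T|\le2\lambda_n$, and $T_n=T$ otherwise. With $e=|T-f(y)|$, we have
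$$|T_n-f(y)|\le e+2\lambda_n,\qquad|T_n-f(y)|\le|\tilde T-f(y)|+e\,\mathbf 1\{e>\lambda_n\}.$$
The first inequality and Theorem 1 give $\mathcal R_2(T_n)\lesssim\lambda_n^p$. The second, with Theorem 1 and (15), gives $\tilde{\mathcal R}_2(T_n)\lesssim\tilde\rho_n+n^{-1}\lambda_n^{p-p_*}$. $\square$
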